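# Variance-Calibrated Estimation of Optimal Rare-Event Values with Resets and General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the optimal value of an undiscounted Markov decision process (MDP) to *relative* accuracy, when the value may be exponentially small and an episode exponentially long. Committors and mean first passage times are the one-action case. The learner starts from a single state, may reset to states it has seen, and knows a function class containing the optimal value function. We propose an algorithm, `CARE`, which divides each Bellman residual by an estimate of its local standard deviation and chooses its own restart states. Under pushforward coverability and a moment condition on the true value function, it needs a number of single transitions that depends on neither the rarity of the event nor the length of an episode. No exploratory distribution, reaction coordinate, weight function or Bellman completeness is required. We also show that the dependence on the accuracy is optimal for offline data, and that uncalibrated temporal difference learning can be exponentially worse with only two features.

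## 1 Introduction

Many questions in chemistry, climate science and reliability concern events that direct simulation almost never produces. Examples are the probability of reaching a target before returning to a safe set, the mean time to failure, and the largest failure probability that a controller can cause. Each is a value function, and each is useful only if it is known to relative accuracy. A common approach fits a neural network to short trajectories and restarts the simulator where the fit is poor [Strahan et al., 2023; Rotskoff et al., 2022; Pigeon et al., 2026]. This approach is circular. Good restart states are found with the value function, and the value function is learned from good restart states.

The closest theory is due to Cheng and Weare [2024]. For a Markov chain with $S$ states, they showed that least-squares temporal difference learning (LSTD) has relative asymptotic variance $O(S^3)$, even when Monte Carlo has exponential cost. Their result is tabular and asymptotic, and it assumes data launched from every state. General function approximation with resets was analyzed by Mhammedi et al. [2024], but their bounds are polynomial in the horizon and in the inverse *additive* error. Both quantities are exponential here. This leaves the following problem open.

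> *Can a learner that starts from one state, and knows only a realizable value class, reach relative accuracy with a number of transitions independent of both the rarity and the time scale of the event?*

We give a positive answer, starting from an idea of Min et al. [2021]. Their off-policy evaluation algorithm divides each Bellman residual by the estimated conditional standard deviation of the next value. They truncate this estimate below by a constant, so their weights are uniform when values are probabilities. We remove the truncation and estimate the scale separately for each candidate function. Calibration then does more than reduce variance: it removes the horizon from the error bound.

Our contributions are the following.

- We design `CARE` (Calibrated Adaptive Reset Evaluation), which attains relative error $\epsilon$ from $\tilde O(|\mathcal A|C^5\kappa^{12}d^2/\epsilon^4)$ transitions. Here $C$ is the pushforward coverability, $\kappa$ is a moment ratio of the true value function, and $d$ is a scale-free dimension of the class. To our knowledge this is the first guarantee of its kind, even for uncontrolled chains.
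- We prove the same bound for offline data, and show that the exponent $4$ cannot be lowered there by any bound polynomial in $C$. We also exhibit a two-feature problem on which LSTD and Bellman residual minimization have exponentially large relative variance.
- Our analysis rests on a deterministic comparison principle: any two functions with small calibrated residuals agree up to a factor $1+\epsilon$. Its proof uses no contraction, mixing time or recursion over stages.

**Notation.** We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $[n]=\{1,\dots,n\}$. The symbol $\hat{\mathbb E}$ denotes an average over $i\in[n]$. The letters $c,c_0,c_1,\dots$ denote absolute constants, and $\tilde O$ hides logarithms of the displayed parameters and of $1/\delta$. We assume the usual measurability conditions for suprema and selections.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and an unknown kernel $P(\cdot\mid s,a)$. The process runs until the time $\tau$ at which it leaves a known set $D\subset\mathcal S$. It earns a known reward $r(s,a)\ge0$ in $D$ and a known payoff $r_{\rm end}(s)\ge0$ on exit. We assume that the optimal value

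$$V^*(s)=\sup_\pi\mathbb E^\pi_s\Big[\sum_{t<\tau}r(s_t,a_t)+r_{\rm end}(s_\tau)\mathbf 1\{\tau<\infty\}\Big]$$

is finite. It satisfies

$$V^*(s)=\max_a\{r(s,a)+[PV^*](s,a)\}\ \text{ on }D,\qquad V^*=r_{\rm end}\ \text{ off }D.\tag{1}$$

With one action, $r=0$ and an indicator payoff give the committor, while $r=1$ and $r_{\rm end}=0$ give the mean first passage time.

**Assumption 2.1 (Realizability).** The learner knows a class $\mathcal F\ni V^*$ of functions $\mathcal S\to[0,\infty)$ that equal $r_{\rm end}$ off $D$. The sets $\{s:f(s)>x\}$, for $f\in\mathcal F$ and $x\in\mathbb R$, have VC dimension at most $d$, where $d\geq1$.

This dimension does not depend on the scale of the functions. It is $O(\log(2|\mathcal F|))$ for a finite class and $O(p)$ for $p$ linear features. For ReLU networks with $W$ weights and depth $U$ it is $O(WU\log W)$ [Bartlett et al., 2019], also after composition with an increasing link.

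**Assumption 2.2 (Pushforward coverability).** Some probability measure $\nu$ satisfies $P(\cdot\mid s,a)\le C\nu(\cdot)$ for all $(s,a)\in D\times\mathcal A$.

This is a standard condition [Xie and Jiang, 2021; Mhammedi et al., 2024]. The learner does not know $\nu$ and cannot sample from it. One can take $C\le|\mathcal S|$ in a finite MDP. If the measures $P(\cdot\mid s,a)$ span a $p$-dimensional space, as in a linear MDP, a 2-approximate barycentric spanner gives $C\le2p$.

### 2.2 Rare-Event Evaluation

The learner is given a state $s_1\in D$. Each query names a state seen earlier and an action, and returns one successor. The goal is to estimate $V^*(s_1)$ within a factor $1\pm\epsilon$ using few queries.

This is impossible if the event consists of a single unlikely transition. We therefore assume that it is built from ordinary ones. For $s'\sim P(\cdot\mid s,a)$, define

$$\sigma_f(s,a)=\big(\mathbb E[(f(s')-f(s))^2]\big)^{1/2},\qquad m_f(s,a)=\mathbb E|f(s')-f(s)|.$$

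For an optimal action, $\sigma_{V^*}^2$ is the conditional variance of $V^*(s')$ plus $r(s,a)^2$.

**Assumption 2.3 (No rare jumps).** For all $(s,a)\in D\times\mathcal A$, we have $0<\sigma_{V^*}(s,a)\le\kappa\,m_{V^*}(s,a)<\infty$.

The assumption concerns $V^*$ only, not the other members of $\mathcal F$. The scale $\sigma_{V^*}$ may vary across states by an arbitrary factor.

Neither of the first two inequalities can be dropped, even with one nonterminal state. If that state succeeds with probability $p$ or $2p$ and otherwise fails, then $\kappa\asymp p^{-1/2}$ and $\Omega(1/p)$ queries are needed. If it loops with probability $1-p$ and otherwise exits to a fixed unknown state of payoff $1$ or $2$, then $\sigma_{V^*}=0$ and again $\Omega(1/p)$ queries are needed.

## 3 Algorithm

### 3.1 Residual-Based Value Function Estimation

The usual estimators make the Bellman residual small in an absolute sense, either in mean square or against a set of test functions. Two difficulties follow. Noise at states of large value is passed by the function class to states of small value, where it overwhelms the signal. In addition, an absolute residual is incurred at each of exponentially many steps. We address both by measuring the residual in units of the candidate's own one-step fluctuation.

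### 3.2 The Proposed Algorithm

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\Lambda=\log(2C\kappa d|\mathcal A|/(\epsilon\delta))$. Set

$$L=\lceil2^{12}C\kappa^2\rceil,\quad \zeta^{-1}=\lceil(1200\kappa L/\epsilon)^2\rceil,\quad k=\lceil c_1d\Lambda\rceil,\quad n=k/\zeta,\quad\theta=8\kappa\sqrt\zeta .$$

The algorithm keeps a finite set $Z\subset D$ of *launch states*. For each $z\in Z$ and $a\in\mathcal A$ it draws a *burst* of $n$ independent successors $s_1',\dots,s_n'$. We denote their empirical law by $\hat P_{z,a}$.

**Variance estimator.** Given a burst and a function $f$, let $\Delta_i=f(s_i')-f(z)$. Let $\bar\Delta_i=0$ for the $k$ indices with the largest $|\Delta_i|$, with ties broken by index. We call these indices *trimmed*. For all other indices let $\bar\Delta_i=\Delta_i$. Define

$$\hat b_f=r(z,a)+\hat{\mathbb E}\bar\Delta,\qquad\hat\sigma_f=(\hat{\mathbb E}\bar\Delta^2)^{1/2},\qquad\hat m_f=\hat{\mathbb E}|\bar\Delta|.$$

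**Calibrated residual.** Let

$$\ell^\pm(f;z,a)=\frac{\hat b_f^{\pm}+\sqrt\zeta\,\hat\sigma_f}{\hat m_f},\qquad \mathcal L(f)=\max_{z\in Z}\max\Big\{\max_a\ell^+(f;z,a),\ \min_a\ell^-(f;z,a)\Big\},\tag{2}$$

where $\ell^\pm=\infty$ if $\hat m_f=0$. The numerator is a variance-based confidence bound on the residual. If $\ell^\pm\le\theta$, then $\hat m_f\le\hat\sigma_f\le8\kappa\hat m_f$, so the denominator is the estimated standard deviation up to a factor $8\kappa$. The maximum and minimum over $a$ express (1): no action improves on $f$, and some action attains it.

**Exploration.** A *quadrant* is a set $\{s:g(s)>x,\ f(s)<y\}$ with $f,g\in\mathcal F$ and $x,y\in\mathbb R$. It is *vacant* if it is contained in $D\setminus Z$. Whenever a burst puts noticeable mass on a vacant quadrant, the algorithm launches from that quadrant.

> **Algorithm 1: Calibrated Adaptive Reset Evaluation (`CARE`)**
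>
> 1. Set $Z=\{s_1\}$ and draw a burst from $s_1$ for each action.
> 2. **While** $\hat P_{z,a}(Q)>\zeta$ for some $z\in Z$, $a\in\mathcal A$ and vacant quadrant $Q$:
>    - Draw fresh successors of $(z,a)$ until one lands in $Q$.
>    - Add that state to $Z$ and draw a burst from it for each action.
> 3. **Output** any $\hat V\in\mathcal F$ with $\mathcal L(\hat V)\le\theta$.

**Intuition behind the calibration.** Suppose informally that the residual of $f$ is at most $\theta m_f$ everywhere. The total error is then at most $\theta$ times the expected total variation of $f$ along an episode. By coverability, only about $L$ quantile bins of $f$ can be distinguished, and a typical step crosses a bin boundary. Each bin can absorb only a bounded amount of variation from a near-martingale. The total variation is therefore about $Lf(s_1)$, however long the episode lasts. The proof makes this precise without following any trajectory.

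## 4 Theoretical Results

### 4.1 Relative Error Bound

Let $T=\lceil c_2Cd\Lambda/\zeta\rceil$. Our main theorem is proved in Appendix D.

**Theorem 4.1.** *There are absolute constants $c_1,c_2$ for which the following holds. Under Assumptions 2.1–2.3, with probability at least $1-\delta$, Algorithm 1 stops with $|Z|\le T$ after*

$$O\big(|\mathcal A|\,C^5\kappa^{12}d^2\Lambda^2/\epsilon^4\big)$$

*transitions, and its output satisfies $|\hat V(z)-V^*(z)|\le\epsilon V^*(z)$ for all $z\in Z$, including $z=s_1$.*

Neither $V^*(s_1)$ nor $\mathbb E\tau$ appears in the bound, even inside a logarithm. Both $1/V^*(s_1)$ and $\mathbb E\tau$ can be exponential in $C$. The algorithm can thus use far fewer transitions than one typical episode contains.

If $\nu$ can be sampled, no adaptivity is needed.

**Corollary 4.2 (Offline data).** *Omit line 2, and let $Z$ consist of $s_1$ and the nonterminal states among $T$ independent draws from $\nu$. The bounds of Theorem 4.1 on the error and on the number of transitions still hold. Moreover, the inequality in Assumption 2.2 is needed only on quadrants.*

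The last statement means that offline data need to cover only the two-dimensional projections $(f(s),g(s))$ of the state. The next result shows that the slow rate in $\epsilon$ is necessary for such data.

**Theorem 4.3.** *For each $\epsilon\le1/20$ there are two one-action MDPs that satisfy Assumptions 2.1–2.3 with the same $\nu$ and $\mathcal F$, and with $|\mathcal F|=2$, $\kappa\le3$ and $C=O(\log(1/\epsilon))$, such that the following holds. Consider data consisting of any number of transitions from $s_1$ and $N$ further transitions. The start states of the latter are chosen in advance, each has marginal law $\nu$, and repetitions are allowed. Any estimator of $V^*(s_1)$ that has relative error at most $\epsilon$ with probability $3/4$ in both MDPs needs $N\ge C/(5000\epsilon^4)$.*

**Remark 4.4 (Misspecification).** Exact realizability can be relaxed. Suppose that $V^*\notin\mathcal F$, but some $f^\circ\in\mathcal F$ also satisfies Assumption 2.3. Suppose further that, at every $s\in D$, the residual $r+Pf^\circ-f^\circ$ is at most $\frac12\sqrt\zeta\,\sigma_{f^\circ}$ for all actions and at least $-\frac12\sqrt\zeta\,\sigma_{f^\circ}$ for some action. Then, with probability at least $1-\delta$, $\hat V(s_1)$ is within a factor $(1+\epsilon)^2$ of $V^*(s_1)$. See Appendix D.3.

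### 4.2 Overview of the Proof Technique

The proof has a deterministic step and a probabilistic step. Put $\alpha=(32\kappa)^{-2}$. We call the data

- *closed* if $\hat P_{z,a}(Q)\le\zeta$ for every burst and every vacant quadrant $Q$;
- *$L$-spread for $f$* if there are levels $0=q_0\le\dots\le q_L$ with $q_L\ge\max_Zf$ and $\hat P_{z,a}(q_{j-1}<f<q_j)\le\alpha$ for every burst and every $j\in[L]$.

**Theorem 4.5 (Comparison).** *Let $L$ be any positive integer with $1200\kappa L\sqrt\zeta\le\epsilon\le1$. Suppose that the data are closed and $L$-spread for $f,g\in\mathcal F$. If $\mathcal L(f)\le\theta$ and $\mathcal L(g)\le\theta$, then $g\le(1+\epsilon)f$ on $Z$.*

To prove this, we bend $f$ slightly into a strict supersolution of the empirical Bellman equation, and $g$ into a strict subsolution. Suppose their difference has a positive maximum on $Z$. At the maximizer, the difference must increase in mean along one burst. The successors responsible for the increase then fill a vacant quadrant, which contradicts closedness. The details are in Appendix C.

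The probabilistic step shows that $\mathcal L(V^*)\le\theta$, that the data are spread, and that exploration stops early. Concentration of the residual is needed for $V^*$ alone. For the rest of $\mathcal F$ we only count points in quadrants. This is why no scale or precision parameter enters the bound.

## 5 Examples

We give three analytic examples, all with one action. The proofs for the last two are in Appendix A.

**Finite chains.** Suppose that each nonzero probability of moving to a different state is at least $p_0$. Then $\max|\Delta|\le m_f/p_0$, where the maximum is over possible increments $\Delta=f(s')-f(s)$. Hence $\sigma_f\le p_0^{-1/2}m_f$ for every $f$. The condition $\sigma_{V^*}>0$ always holds for mean first passage times, and it holds for the committor of a nearest-neighbor chain. This covers both experiments of Cheng and Weare [2024].

**Langevin dynamics.** The next example has a continuous state space. It allows any number of wells, with barriers of height proportional to $S$.

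**Proposition 5.1.** *Let $s'=\psi(s)+\xi$, where $\xi\sim N(0,1)$, $\psi\in C^1$, $|\psi(s)-s|\le1$ and $\psi'\ge1/2$. Let $D=(0,S)$ for an integer $S\geq1$, $r=0$ and $r_{\rm end}=\mathbf 1\{s\ge S\}$. Then Assumptions 2.2 and 2.3 hold with $C=O(S)$ and an absolute constant $\kappa$.*

**Failure without calibration.** Let $D=[S]$. From state $i$, move to $i+1$ with probability $1/2$, and otherwise exit with payoff $0$. State $S+1$ is terminal with payoff $1$. Then $V^*(i)=2^{i-S-1}$, $\kappa=1$ and $C\le S+2$. Use the two features $1$ and $V^*$ on $D$, so that $d=O(1)$.

**Proposition 5.2.** *Let $S\ge3$ and draw $n$ transitions from each state. For both LSTD and least-squares Bellman residual minimization, the asymptotic variance of $\sqrt n\,(\hat V(1)/V^*(1)-1)$ is at least $4^S/(16S^2)$.*

For large $S$ this is worse than Monte Carlo, whose relative variance is below $2^S$. By Theorem 4.1, `CARE` needs $\mathrm{poly}(S)/\epsilon^4$ transitions, up to logarithms.

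## 6 Related Work

**Rare-event prediction.** Cheng and Weare [2024] is the closest work, and we compare with it in Appendix B. It is related to entrywise perturbation theory for finite chains [O'Cinneide, 1993; Thiede et al., 2015], of which Theorem 4.5 is a data-driven counterpart. Methods that learn committors from short or adaptively placed trajectories include Rotskoff et al. [2022], Strahan et al. [2023], Du et al. [2026] and Pigeon et al. [2026]. See Weare and Dinner [2026] for a review. We know of no relative-error sample bound for these methods. Qu et al. [2025] give finite-sample $L^2$ guarantees whose constants depend on the conditioning of the fixed-point equation.

**Reinforcement learning with resets.** Xie and Jiang [2021] compare pairs of candidate functions under pushforward coverage. Mhammedi et al. [2024] build core sets of restart states under pushforward coverability. We borrow both ideas. These works return a policy, which we do not. Their errors are additive and their bounds grow polynomially with the horizon. Horizon-free regret bounds [e.g., Zhang et al., 2021] count whole episodes, so their cost in transitions still grows with the horizon. Our bound on the number of launch states combines the coverability potential of Xie et al. [2023] with the coupling for smoothed adversaries of Haghtalab et al. [2021].

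**Variance weighting.** Variance-weighted Bellman regression was developed by Zhou et al. [2021] for online learning and by Min et al. [2021] for off-policy evaluation. Letting the weight depend on the candidate resembles continuously updated GMM [Hansen et al., 1996]. Our trimming follows the robust mean estimation literature [Lugosi and Mendelson, 2021]. Assumption 2.3 is a norm equivalence of the kind used in the small-ball method [Mendelson, 2015].

## 7 Conclusion and Future Work

We have shown that calibrated Bellman residuals and self-chosen restarts yield relative accuracy for rare events, with a realizable value class as the only modeling input. The cost depends on neither the rarity nor the duration of the event.

Several limitations remain. The exponents of $C$ and $\kappa$ are large, and we do not claim that they are tight. We prove that $\epsilon^{-4}$ is optimal only for offline data, and resets may allow $\epsilon^{-2}$. The result is statistical, since lines 2 and 3 of Algorithm 1 search over $\mathcal F$. For diffusions with short steps, $C$ can be exponential in the dimension. Finally, we estimate the optimal value but do not construct a near-optimal policy.

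## A Details of the Examples

### A.1 Proof of Proposition 5.1

Let $\varphi$ be the standard normal density. Take $\nu$ with density proportional to $\sup_{s\in D}\varphi(y-\psi(s))$. This gives $C\le1+(S+2)/\sqrt{2\pi}$.

Since $\psi$ is increasing, running two copies of the chain with the same noise shows that $V^*$ is nondecreasing. Let $\omega$ be its Stieltjes measure, a probability measure on $[0,S]$. Differentiating $V^*(s)=\mathbb EV^*(\psi(s)+\xi)$ on $D$ gives

$$(V^*)'(s)=\psi'(s)\int\varphi(\psi(s)-y)\,\omega(dy).$$

Put $w_j=\omega([j,j+1])$ for $0\le j<S$. For $s\in(j,j+1)$ and $y\in[j-1,j+2]$ we have $|\psi(s)-y|\le3$. Integrating over $s\in(j,j+1)$ gives $w_j\ge\frac12\varphi(3)w_{j\pm1}$ whenever the neighboring index exists. Hence $w_i\le K^{|i-j|}w_j$ with $K=2/\varphi(3)$, and every $w_j$ is positive.

Fix $s\in D\cap[j,j+1]$. Since $|s'-s|\le1+|\xi|$,

$$|V^*(s')-V^*(s)|\le\sum_{|i-j|\le2+|\xi|}w_i\le cK^{|\xi|}w_j .$$

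Thus $\sigma_{V^*}(s)=O(w_j)$. Each of the events $s'>j+1$ and $s'<j$ has probability at least $\Pr(\xi>2)$. The absolute increments of $V^*$ on these two events sum to at least $w_j$. Therefore $m_{V^*}(s)\ge\Pr(\xi>2)\,w_j>0$. ∎

### A.2 Proof of Proposition 5.2

Let $\hat p_i$ be the fraction of upward moves from $i$, and let $\xi_i=(\hat p_i-\frac12)V^*(i+1)$. These variables are independent, and $n\operatorname{Var}\xi_{S-1}=1/16$.

The error is $e=\hat V-V^*=x+yV^*$ on $D$, and zero off $D$. The empirical residual of $\hat V$ is $\xi-(I-\hat P)e$. By the delta method we may replace $\hat P$ by $P$, since the limiting equations below have a unique solution. The function $(I-P)e$ equals $A:=x/2$ at $i<S$ and $B:=x+y/2$ at $S$. Also,

$$e(1)=2A(1-2^{1-S})+2^{1-S}B .$$

LSTD makes the residual orthogonal to $1-2V^*$ and to $1$. This gives

$$A=\frac{\sum_{i<S}(1-2V^*(i))\xi_i}{\sum_{i<S}(1-2V^*(i))},\qquad B=\sum_i\xi_i-(S-1)A.$$

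The denominator lies in $[S-2,S-1]$. So the coefficient of $\xi_{S-1}$ is at least $\frac1{2(S-1)}$ in $A$ and is nonnegative in $B$.

Residual minimization gives $A=\frac1{S-1}\sum_{i<S}\xi_i$ and $B=\xi_S$, so the same two bounds hold. In both cases the coefficient of $\xi_{S-1}$ in $e(1)$ is at least $(1-2^{1-S})/(S-1)\ge1/S$. Dividing by $V^*(1)=2^{-S}$ proves the claim. ∎

## B Further Comparison with Cheng and Weare [2024]

Cheng and Weare assume that the likely transitions form a connected graph and that the other transition probabilities decay with distance in this graph. These are conditions on the chain, whereas Assumption 2.3 is a condition on the value function. We do not claim that either implies the other.

When there are $S$ states and we can launch from all of them, our argument recovers their order $S^3$ in finite-sample form. Take $Z=D$, so that every vacant quadrant is empty. Take the values of $f$ as levels, so that the data are $S$-spread for every $f$. Apply Theorem 4.5 with $L=S$, and Lemma D.1 with $k=\lceil6\log(6S|\mathcal A|/\delta)\rceil$. This gives relative error $\epsilon$ at all states from

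$$O\big(|\mathcal A|S^3\kappa^2\epsilon^{-2}\log(S|\mathcal A|/\delta)\big)$$

transitions. Proposition 5.2 shows that their estimator does not keep this efficiency under function approximation.

## C The Comparison Result

### C.1 Step 1: A Concave Barrier

Given levels $0=q_0\le\dots\le q_L$ for $f$, define

$$\mu_j=\frac{q_{j-1}+q_j}2,\qquad\Phi_f(y)=\sum_{j=1}^L\min\{y,\mu_j\}\quad(y\in\mathbb R).$$

The slopes of $\Phi_f$ lie in $[0,L]$, and $0\le\Phi_f(y)\le Ly$ for $y\ge0$.

**Lemma C.1.** *Suppose that the data are $L$-spread for $f$, and that $\hat\sigma_f\le8\kappa\hat m_f$ on a burst from $(z,a)$. Then*

$$\Phi_f(f(z))-\hat{\mathbb E}\,\Phi_f(f(z)+\bar\Delta)\ \ge\ \hat m_f/8-L\,\hat b_f^+ .$$

*Proof.* Write $y=f(z)$, $Y_i=y+\bar\Delta_i$ and

$$\Gamma_j=\min\{y,\mu_j\}-\hat{\mathbb E}\min\{Y,\mu_j\}.$$

Since $r\ge0$, we have $\hat{\mathbb E}\bar\Delta\le\hat b_f^+$. By Jensen's inequality, $\Gamma_j\ge-\hat b_f^+$ for every $j$. It remains to find one $j$ with $\Gamma_j\ge\hat m_f/8-\hat b_f^+$.

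Choose $j$ with $y\in[q_{j-1},q_j]$, and let $I=\{i:q_{j-1}<f(s_i')<q_j\}$. By the Cauchy–Schwarz inequality,

$$\hat{\mathbb E}\big[|\bar\Delta|\mathbf 1_I\big]\le\sqrt\alpha\,\hat\sigma_f\le\hat m_f/4 .$$

We also use the identity $\hat{\mathbb E}\bar\Delta^\pm=(\hat m_f\pm\hat{\mathbb E}\bar\Delta)/2$.

*Case $y\le\mu_j$.* Here $\Gamma_j=-\hat{\mathbb E}\bar\Delta+\hat{\mathbb E}(Y-\mu_j)^+$. If $i\notin I$ and $\bar\Delta_i>0$, then $Y_i=f(s_i')\ge q_j$. Hence $\mu_j\le(y+Y_i)/2$, that is, $Y_i-\mu_j\ge\bar\Delta_i/2$. Therefore

$$\Gamma_j\ge-\hat{\mathbb E}\bar\Delta+\tfrac12\hat{\mathbb E}\bar\Delta^+-\tfrac18\hat m_f=\tfrac18\hat m_f-\tfrac34\hat{\mathbb E}\bar\Delta .$$

*Case $y>\mu_j$.* Here $\Gamma_j=\hat{\mathbb E}(\mu_j-Y)^+$. If $i\notin I$ and $\bar\Delta_i<0$, then $Y_i\le q_{j-1}$, and so $\mu_j-Y_i\ge|\bar\Delta_i|/2$. Therefore

$$\Gamma_j\ge\tfrac12\hat{\mathbb E}\bar\Delta^--\tfrac18\hat m_f=\tfrac18\hat m_f-\tfrac14\hat{\mathbb E}\bar\Delta .$$

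In both cases $\Gamma_j\ge\hat m_f/8-\hat b_f^+$. ∎

### C.2 Step 2: Proof of Theorem 4.5

Let $\lambda=50\theta$, so that $\lambda L\le\epsilon/3$. Define

$$\Psi_-(y)=y-\lambda\Phi_g(y),\qquad\Psi_+(y)=y+\lambda\Phi_f(y),\qquad G=\Psi_-(g)-\Psi_+(f).$$

Both $\Psi_-$ and $\Psi_+$ are increasing bijections of $\mathbb R$, with slopes in $[\frac12,1]$ and $[1,\frac32]$ respectively. For $y\ge0$,

$$(1-\epsilon/3)y\le\Psi_-(y)\le y\le\Psi_+(y)\le(1+\epsilon/3)y .$$

In particular $G\le0$ off $D$, where $f=g$. Since $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$, it suffices to show that $G\le0$ on $Z$.

Suppose instead that $\max_ZG>0$, and let $z$ attain the maximum. By (2), some action $a$ has $\ell^-(g;z,a)\le\theta$. The same action has $\ell^+(f;z,a)\le\theta$. On the burst from $(z,a)$ we therefore have $\hat m_f,\hat m_g>0$ and

$$\hat b_g^-+\sqrt\zeta\,\hat\sigma_g\le\theta\hat m_g,\qquad\hat b_f^++\sqrt\zeta\,\hat\sigma_f\le\theta\hat m_f .\tag{3}$$

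By (3), Lemma C.1 applies to both functions. Let $\bar\Delta^g$ and $\bar\Delta^f$ be their trimmed increments, and set

$$u_i=\Psi_-(g(z)+\bar\Delta_i^g)-\Psi_-(g(z)),\qquad v_i=\Psi_+(f(z)+\bar\Delta_i^f)-\Psi_+(f(z)).$$

**Lower bound on the drift.** Write $r=r(z,a)$. Lemma C.1 and $\lambda L\le1$ give

$$\hat{\mathbb E}u\ge\hat b_g-r+\tfrac\lambda8\hat m_g-\lambda L\hat b_g^+\ge-r-\hat b_g^-+\tfrac\lambda8\hat m_g,$$

$$\hat{\mathbb E}v\le\hat b_f-r-\tfrac\lambda8\hat m_f+\lambda L\hat b_f^+\le-r+2\hat b_f^+-\tfrac\lambda8\hat m_f .$$

Subtracting,

$$\hat{\mathbb E}(u-v)\ge\tfrac\lambda8(\hat m_f+\hat m_g)-\hat b_g^--2\hat b_f^+ .\tag{4}$$

**Upper bound on the drift.** For $t\in\mathbb R$, let

$$Q_t=\{s:\ \Psi_-(g(s))>\Psi_-(g(z))+t,\ \ \Psi_+(f(s))<\Psi_+(f(z))+t\}.$$

This set is a quadrant, because $\Psi_\pm$ are increasing bijections. On $Q_t$ we have $G>G(z)>0$, so $Q_t$ contains no launch state and no terminal state. It is therefore vacant, and $\hat P_{z,a}(Q_t)\le\zeta$.

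If $i$ is trimmed for neither function, then $v_i<t<u_i$ holds exactly when $s_i'\in Q_t$. At most $2k=2\zeta n$ indices are trimmed. Hence

$$p(t):=\hat{\mathbb E}\mathbf 1\{v<t<u\}\le3\zeta .$$

By Markov's inequality, also $p(t)\le\hat{\mathbb E}u^2/t^2$ for $t>0$ and $p(t)\le\hat{\mathbb E}v^2/t^2$ for $t<0$. The bounds on the slopes give $\hat{\mathbb E}u^2\le\hat\sigma_g^2$ and $\hat{\mathbb E}v^2\le\frac94\hat\sigma_f^2$. Using $\int_0^\infty\min\{x,w^2/t^2\}\,dt=2w\sqrt x$, we obtain

$$\hat{\mathbb E}(u-v)\le\int_{\mathbb R}p(t)\,dt\le2\sqrt{3\zeta}\,\big(\hat\sigma_g+\tfrac32\hat\sigma_f\big)\le6\sqrt\zeta\,(\hat\sigma_g+\hat\sigma_f).\tag{5}$$

Combining (3), (4) and (5) gives $\frac\lambda8(\hat m_f+\hat m_g)\le6\theta(\hat m_f+\hat m_g)$. This contradicts $\lambda=50\theta$. ∎

## D Proof of the Relative Error Bound

### D.1 The True Value Function Is Feasible

**Lemma D.1.** *Fix $(z,a)$ and a function $f$ with $0<\sigma\le\kappa m<\infty$, where $\sigma=\sigma_f(z,a)$ and $m=m_f(z,a)$. Let $b=r(z,a)+[Pf](z,a)-f(z)$, and assume $\sqrt\zeta\le1/(16\kappa)$. With probability at least $1-6e^{-k/6}$, a fresh burst satisfies both of the following:*

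- *$\ell^+(f;z,a)\le\theta$ if $b\le\frac12\sqrt\zeta\sigma$;*
- *$\ell^-(f;z,a)\le\theta$ if $b\ge-\frac12\sqrt\zeta\sigma$.*

*Proof.* Let $R=\sigma\sqrt{2/\zeta}$ and $\tilde\Delta_i=\Delta_i\mathbf 1\{|\Delta_i|\le R\}$. Each of $\sum_i\mathbf 1\{|\Delta_i|>R\}$ and $\sum_i\tilde\Delta_i^2/R^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $k/2$. By the Chernoff bound, each exceeds $k$ with probability at most $e^{-k/6}$.

By Bernstein's inequality, each of $\hat{\mathbb E}\tilde\Delta$ and $\hat{\mathbb E}|\tilde\Delta|$ differs from its mean by more than $\sqrt\zeta\sigma$ with probability at most

$$2\exp\big(-k/(2+\tfrac43\sqrt2)\big)\le2e^{-k/4}.$$

Assume that none of these four events occurs. Every index with $|\Delta_i|>R$ is then trimmed, so $\bar\Delta$ is $\tilde\Delta$ with $k$ entries set to zero. Since $\hat{\mathbb E}\tilde\Delta^2\le2\sigma^2$, we get $\hat\sigma_f\le\sqrt2\sigma$. The Cauchy–Schwarz inequality also gives $\hat{\mathbb E}|\bar\Delta-\tilde\Delta|\le\sqrt{2\zeta}\,\sigma$. Finally, $\mathbb E|\Delta-\tilde\Delta|\le\sigma^2/R=\sqrt{\zeta/2}\,\sigma$. Adding the three errors,

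$$|\hat b_f-b|\le\tfrac72\sqrt\zeta\sigma,\qquad\hat m_f\ge m-\tfrac72\sqrt\zeta\sigma\ge\frac{3\sigma}{4\kappa}.$$

In either case the numerator of $\ell^\pm$ is at most $(4+\sqrt2)\sqrt\zeta\sigma$. Thus $\ell^\pm\le\frac43(4+\sqrt2)\kappa\sqrt\zeta\le\theta$. ∎

### D.2 Exploration Stops Early

The following lemma is an $\varepsilon$-net theorem for adaptively chosen distributions.

**Lemma D.2.** *Let $W_1,\dots,W_T$ be random states. Suppose that the conditional law $\rho_t$ of $W_t$ given the past satisfies $\rho_t\le C'\nu$. With probability at least $1-\delta$, for every $t\le T$ and every quadrant $Q$ containing none of $W_1,\dots,W_t$,*

$$\sum_{j\le t}\rho_j(Q)\le\iota:=c\,d\log(2C'T/\delta).$$

*Proof.* The claim depends only on the joint law of the pairs $(\rho_t,W_t)$. We may therefore generate all the $W_t$ by rejection sampling from one i.i.d. sequence $U_1,U_2,\dots\sim\nu$. In round $t$, a proposal $U$ is accepted with probability $\frac1{C'}\frac{d\rho_t}{d\nu}(U)$. The expected total number of proposals is $C'T$. By Markov's inequality, with probability at least $1-\delta/3$ all the $W_t$ occur among the first $J=\lceil3C'T/\delta\rceil$ proposals.

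By Lemma F.1(b,c), there is a fixed family $\mathcal Q_0$ of quadrants with $\log|\mathcal Q_0|=O(d\log J)$ such that every quadrant $Q$ has some $Q_0\in\mathcal Q_0$ with $\nu(Q\triangle Q_0)\le1/J$. By Lemma F.1(a,c), with probability at least $1-\delta/3$, every such symmetric difference contains $O(d\log J)$ of the points $U_1,\dots,U_J$.

For fixed $Q_0$, the process

$$\exp\Big(\sum_{j\le t}\big[\tfrac12\rho_j(Q_0)-\mathbf 1\{W_j\in Q_0\}\big]\Big)$$

is a supermartingale, because $1-e^{-1}\ge\frac12$. By Ville's inequality and a union bound, with probability at least $1-\delta/3$, for all $t$ and all $Q_0\in\mathcal Q_0$,

$$\sum_{j\le t}\rho_j(Q_0)\le2\,\#\{j\le t:W_j\in Q_0\}+2\log(3|\mathcal Q_0|/\delta).$$

Now suppose that $Q$ contains none of $W_1,\dots,W_t$. Then every $W_j\in Q_0$ with $j\le t$ lies in $Q\triangle Q_0$, so the right-hand side is $O(d\log J)$. Replacing $Q_0$ by $Q$ adds at most $C'T/J\le1$ to the left-hand side. ∎

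**Lemma D.3.** *Suppose that the conclusion of Lemma D.2 holds. Suppose also that, for each $t\le t_0$, the law $\rho_t$ is supported on a quadrant $Q_t$ that contains none of $W_1,\dots,W_{t-1}$. Then $t_0\le2C'(2\iota+1)$.*

*Proof.* Let $p_t\le C'$ be the density of $\rho_t$ with respect to $\nu$, and let $B_t=\{\sum_{j<t}p_j\ge2C'\iota\}$. Then

$$\rho_t(B_t)\le C'\nu(B_t\cap Q_t)\le\frac1{2\iota}\sum_{j<t}\rho_j(Q_t)\le\frac12 .$$

On the other hand, $\sum_tp_t\mathbf 1_{B_t^c}\le2C'\iota+C'$ at every point. Integrating this against $\nu$ gives $t_0/2\le C'(2\iota+1)$. ∎

### D.3 Proof of Theorem 4.1

Let $C'=4C/\zeta$. We first choose $c_2$ large, and then $c_1$ large. With these choices $\log n$ and $\log T$ are $O(\Lambda)$, and the dependence on $c_1,c_2$ inside the logarithms is harmless.

**Good events.** Each burst is i.i.d. given the past. Consider the bursts from the first $T+1$ launch states. By a union bound, each of the following events has probability at least $1-\delta/4$.

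- $\mathcal E_1$: the conclusion of Lemma D.1 holds for $f=V^*$ on every burst.
- $\mathcal E_2$: for every burst and every quadrant $Q$, we have $\hat P_{z,a}(Q)\le2P(Q\mid z,a)+\zeta/2$. This follows from Lemma F.1(a,c), since $\zeta n=k\geq c_1d\Lambda$.

Let $(z_t,a_t,Q_t)$ be the triple chosen in round $t$ of the loop. Call the round *regular* if $P(Q_t\mid z_t,a_t)\ge\zeta/4$. In a regular round the new launch state $W_t$ has law

$$\rho_t=P(\cdot\cap Q_t\mid z_t,a_t)\,/\,P(Q_t\mid z_t,a_t)\le C'\nu .$$

From the first irregular round on, or after the loop ends, define $W_t$ to be an independent draw from $\rho_t=\nu$. Each of the following events also has probability at least $1-\delta/4$.

- $\mathcal E_3$: the conclusion of Lemma D.2 holds, with $\delta/4$ in place of $\delta$.
- $\mathcal E_4$: each regular round among the first $T$ needs at most $n$ draws to hit $Q_t$. One such round fails with probability at most $(1-\zeta/4)^n\le e^{-k/4}$.

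We work on the intersection of the four events.

**Number of transitions.** By $\mathcal E_2$, each of the first $T$ rounds that takes place is regular. Each $Q_t$ is vacant, so it contains no earlier $W_j$. Lemma D.3 bounds the number of these rounds by $2C'(2\iota+1)$, which is at most $T-1$ by the choice of $c_2$. The loop therefore ends with $|Z|\le T$, and the data are closed. By $\mathcal E_4$, the number of transitions is at most

$$T(|\mathcal A|+1)n=O(|\mathcal A|Cd^2\Lambda^2/\zeta^2).$$

Substituting $1/\zeta=O(C^2\kappa^6/\epsilon^2)$ gives the stated bound.

**The data are spread.** Fix $f\in\mathcal F$. Define

$$q_0=0,\qquad q_j=\inf\{x\geq0:\nu(f\le x)\ge j/L\}\ \ (0<j<L),\qquad q_L=\max\{q_{L-1},\max_Zf\}.$$

Each set $\{q_{j-1}<f<q_j\}$ is a quadrant of $\nu$-measure at most $1/L$. By Assumption 2.2 and $\mathcal E_2$, its empirical mass on any burst is at most $2C/L+\zeta/2\le\alpha$.

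**Accuracy.** By (1), the residual of $V^*$ is nonpositive for every action and zero for some action. Hence $\mathcal L(V^*)\le\theta$ on $\mathcal E_1$, and line 3 returns a function $\hat V$. Apply Theorem 4.5 to $\hat V$ and $V^*$ in both orders. This gives $\hat V\le(1+\epsilon)V^*$ and $V^*\le(1+\epsilon)\hat V$ on $Z$. ∎

**Proof of Corollary 4.2.** Only the proof of closedness changes. By Lemma F.1(a,c), with probability at least $1-\delta/4$, every quadrant missed by the $T$ draws has $\nu(Q)\le\zeta/(4C)$. A vacant quadrant is missed by all the draws. So $P(Q\mid z,a)\le\zeta/4$, and $\mathcal E_2$ gives $\hat P_{z,a}(Q)\le\zeta$. Here and in the proof that the data are spread, Assumption 2.2 is applied only to quadrants. ∎

**Proof of Remark 4.4.** Lemma D.1 applies to $f^\circ$. The proof above then shows that $\hat V(s_1)$ and $f^\circ(s_1)$ are within a factor $1+\epsilon$ of each other. Now repeat the argument for the class $\{f^\circ,V^*\}$. With positive probability both functions are feasible on data that are closed and spread. By Theorem 4.5, the deterministic numbers $f^\circ(s_1)$ and $V^*(s_1)$ are also within a factor $1+\epsilon$. ∎

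## E Proof of the Lower Bound

We prove Theorem 4.3. Let $\gamma=5\epsilon\le1/4$, $\eta=\gamma^2$, $S=\lceil\log_2(1/\eta)\rceil$ and $p=2^{-S}\le\eta$.

**Construction.** There are two terminal states, with payoffs $1$ and $0$, and no running reward. A ladder of $S$ rungs leads to each terminal state. The remaining states are $s_1$ and $s_\circ$.

- From $s_1$, move to $s_\circ$ with probability $\eta$, and to the first rung of each ladder with probability $(1-\eta)/2$.
- From a rung, advance with probability $1/2$, and otherwise return to $s_1$.
- From $s_\circ$, exit with payoff $1$ with probability $\frac12+\beta$, and otherwise with payoff $0$.

The two MDPs have $\beta=0$ and $\beta=\gamma$, and $\mathcal F$ consists of their two value functions. Let $C=2S+3+\eta$. Give $s_\circ$ mass $\eta/C$ and each other state mass $1/C$. This $\nu$ satisfies Assumption 2.2.

**Values.** Write $V^*(s_1)=\frac12+v$. The three possible increments of $V^*$ from $s_1$ are $p(\frac12-v)$, $-p(\frac12+v)$ and $\beta-v$. They have mean zero, so

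$$\eta(\beta-v)=(1-\eta)pv.$$

Since $p\le\eta$, this gives $v\in[\beta/2,\beta]$.

**Moment condition.** At $s_1$ we have $m_{V^*}\ge(1-\eta)p/2\ge15p/32$ and

$$\sigma_{V^*}^2\le\tfrac9{16}p^2+p^2v^2/\eta\le\tfrac{25}{16}p^2 .$$

The ratio $\sigma_{V^*}/m_{V^*}$ is therefore at most $3$. At a rung, the two increments are nonzero, opposite and equally likely, so the ratio is $1$. At $s_\circ$ it is $(1-4\beta^2)^{-1/2}\le2$.

**Testing.** The two values of $V^*(s_1)$ are $\frac12$ and at least $\frac12(1+5\epsilon)$. No estimate is within relative error $\epsilon$ of both. A successful estimator thus forces the total variation distance between the two data laws to be at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $1/2$.

The two MDPs differ only at $s_\circ$. The expected number of transitions from $s_\circ$ is $N\eta/C$, and each contributes divergence at most $4\gamma^2$. Hence $4N\gamma^4/C\ge1/2$, that is, $N\ge C/(5000\epsilon^4)$. ∎

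## F Auxiliary Lemmas

We use the following classical facts. Part (a) follows from the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1]. Part (b) follows from Haussler [1995].

**Lemma F.1.** *Let $\mathcal C$ be a family of sets with VC dimension at most $v$, where $v\ge1$, and let $\mu$ be a probability measure.*

*(a) Let $\hat\mu$ be the empirical law of $M$ independent draws from $\mu$, and let $x=c_0(v\log(2M)+\log(2/\delta))/M$. With probability at least $1-\delta$, every $B\in\mathcal C$ satisfies $\hat\mu(B)\le2\mu(B)+x$ and $\mu(B)\le2\hat\mu(B)+x$.*

*(b) For $\gamma\in(0,1]$ there is $\mathcal C_0\subseteq\mathcal C$ with $\log|\mathcal C_0|\le c_0v\log(2/\gamma)$ such that every $B\in\mathcal C$ has some $B_0\in\mathcal C_0$ with $\mu(B\triangle B_0)\le\gamma$.*

*(c) Under Assumption 2.1, the family of quadrants has VC dimension $O(d)$, and so does the family of symmetric differences of two quadrants.*

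*Proof of (c).* On a finite set of $M$ points, $\{f<y\}$ is the complement of a set $\{f>x\}$. Each set in either family is thus a fixed Boolean combination of at most four superlevel sets. By the Sauer–Shelah lemma, each family has at most $(eM/d)^{4d}$ traces when $M\ge d$. This is less than $2^M$ once $M\geq cd$. ∎
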